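# Polynomial-Time Optimal Transport between Smooth Log-Concave Measures via Path-Space Lifting

Claude

*Autonomous unpublished manuscript*

## Abstract

A well-conditioned log-concave distribution on $\mathbb R^d$ can be sampled in polynomial time. We ask whether the optimal transport map between two such distributions can also be evaluated in polynomial time. We show that it can, provided the Hessians of the two potentials are Lipschitz in Frobenius norm. Our algorithm evaluates the Brenier map at any point $x$ with error $\delta\sqrt{d+|x|^2}$. It uses $\delta^{-c}$ gradient and Hessian queries, where $c$ depends only on the smoothness constants. The 2-Wasserstein distance can therefore be computed to additive error $\varepsilon$ in time $\mathrm{poly}(d,1/\varepsilon)$. The method lifts the map, together with its Jacobian, to adapted processes on Wiener space. There the Monge–Ampère equation becomes a fixed-point problem whose fine time scales have little influence and can be computed from cheap iterates. For Gaussian-smoothed transport, the assumption on the Hessians holds automatically.

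## 1 Introduction

Generative modelling, domain adaptation and optimization over measures all rely on the cheapest way to move one distribution onto another. Given $\nu\propto e^{-V}$ and $\mu\propto e^{-W}$ on $\mathbb R^d$, this is the Brenier map $T$, the minimizer in

$$\mathcal W_2^2(\nu,\mu)=\min_{T_\#\nu=\mu}\int|T(x)-x|^2\,d\nu(x).\tag{1}$$

Beigi et al. (2025) ask how a transport of small or optimal cost can be evaluated in time polynomial in the dimension. For product sources they attain the Knothe–Rosenblatt cost, which is not optimal in general. Smooth log-concave measures are a natural test case for the optimal map, because they are easy to sample and $T$ is bi-Lipschitz.

A Monte Carlo solver for (1) meets two difficulties. First, the Monge–Ampère equation is fully nonlinear, so the diffusion to be simulated depends on the Jacobian of the unknown map. Recovering a Jacobian from values of the map costs a factor $d$. Second, a simulated path calls the previous iterate at each of its polynomially many time steps. A fixed-point iteration pays both factors in each of its $\log(d/\varepsilon)$ rounds, so its cost is superpolynomial.

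We remove both factors by a *path-space lifting* (Table 1). The unknowns become adapted functionals of a single Brownian motion, and the Jacobian is one of them. **We make the following contributions.**

**Path-space lifting.** We derive a closed forward–backward system for the map and its Jacobian. All its constants are independent of $d$ (Lemma 3.3).

**Algorithm.** We give a Picard iteration whose $n$th iterate takes its time scale $2^{-j}$ from iterate $n-j$ (Algorithm 1). The system has a quadratic term. We control it by truncating singular values, without losing even a factor $\log d$ (Lemmas 5.1 and 5.2).

**Polynomial guarantees.** The Brenier map and $\mathcal W_2$ are computable in time polynomial in $d$ and $1/\varepsilon$ (Theorem 5.5, Corollary 5.6). To our knowledge, no earlier algorithm achieves this for the class considered here.

**Smoothed transport.** After Gaussian smoothing at a fixed scale, no third-order assumption is needed, and the running time is also polynomial in the condition number (Corollary 6.2).

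## 2 Related work

**Transport in high dimension.** Estimating $T$ from samples suffers from the curse of dimensionality (Hütter & Rigollet, 2021). For well-conditioned log-concave measures, Divol et al. (2022) and Balakrishnan & Manole (2025) obtain squared error $n^{-2/d}$ up to logarithms. A recent preprint (arXiv:2612.46993) improves this to $n^{-6/(d+4)}$. Vacher et al. (2021) obtain dimension-free exponents for very smooth densities, with constants that can be exponential in $d$. We use queries to the potentials instead of samples.

**Monge–Ampère flows and liftings.** The parabolic equation (2) was studied by Kim et al. (2012). It is a limit of Sinkhorn's algorithm (Berman, 2020), and Deb et al. (2023) describe its diffusion. The twice-differentiated equation underlies the estimates of Kolesnikov (2010). Nguyen (2026) and Nylöf et al. (2026) minimize free energies in a Hilbert space of maps, where the potential energy is convex and the entropy is convex on a cone. Appendix A uses the analogous convexity for adapted controls.

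**Nonlinear Monte Carlo.** Multilevel Picard methods, built on multilevel Monte Carlo (Giles, 2008), solve semilinear equations and nested expectations in polynomial time (Hutzenthaler et al., 2020; Beck et al., 2020). In those works the dynamics are known in advance. Cheridito et al. (2007) represent fully nonlinear equations by second-order backward equations. We also use the monotonicity identity of Peng & Wu (1999), the short windows of Delarue (2002), and the splitting behind the stochastic sewing lemma of Lê (2020).

*Table 1. Objects on $\mathbb R^d$ and their lifts.*

| On $\mathbb R^d$ | On path space |
|---|---|
| point $x$ | forward process $X$ |
| transport map | backward process $Y$ |
| Jacobian and its inverse | backward process $P$, with $P^2=\mathrm{Id}$ |
| products of third derivatives | quadratic variation of $P$ |
| regularity of the error | orthogonality of martingale increments |

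## 3 Setting

**Notation.** We write $|\cdot|$ for the Euclidean or Frobenius norm, $|\cdot|_{\rm op}$ for the operator norm, and $\|\cdot\|$ for the $L^2$ norm of a random variable. Let $\rho(x)=(d+|x|^2)^{1/2}$. The map $\Pi_r$ truncates singular values at $r$; it is the Frobenius projection onto $\{|\cdot|_{\rm op}\le r\}$. For a standard Brownian motion $w$ in $\mathbb R^d$, $\mathbb E_t$ is the expectation given $w$ on $[0,t]$.

**Assumption 3.1.** For $h\in\{V,W\}$ and all $x,y$:

- **(A1)** $\mathrm{Id}\preceq\nabla^2h(x)\preceq\kappa\,\mathrm{Id}$;
- **(A2)** $|\nabla^2h(x)-\nabla^2h(y)|\le\gamma|x-y|$;
- **(A3)** $|\nabla h(0)|\le\kappa\sqrt d$.

We set $\beta=\sqrt\kappa$. The letter $C$ denotes constants bounded by a universal polynomial in $\kappa$ and $\gamma$.

Condition (A3) is met by translating each measure to an approximate mode. Condition (A2) is the strong Hessian Lipschitz condition of Chen & Gatmiry (2023), and it is preserved under products of measures. It also covers regression potentials $\frac12|x|^2+\sum_ig_i(\langle a_i,x\rangle)$ with $|a_i|\le1$, $\sum_ia_ia_i^\top\preceq\lambda\,\mathrm{Id}$, $0\le g_i''\le1$ and $|g_i'''|\le1$. For these, $\kappa=1+\lambda$, and Schur's bound for Hadamard products gives $\gamma=\lambda$.

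**Computational model.** We use real arithmetic. A *step* is one of the following:

- a query for the gradient and Hessian of a potential;
- a linear combination, product or spectral decomposition of arrays of size $O(d)\times O(d)$;
- reading one value of a Brownian path.

Paths are generated lazily by bridge interpolation. Thus $N$ steps take time $\mathrm{poly}(N,d)$.

**The flow.** By Caffarelli's theorems (1992, 2000), $T=\nabla\varphi_\infty$ with $\varphi_\infty\in C^3$ and $\beta^{-1}\mathrm{Id}\preceq\nabla^2\varphi_\infty\preceq\beta\,\mathrm{Id}$. Moreover, $V-W(\nabla\varphi_\infty)+\log\det\nabla^2\varphi_\infty$ is constant. We approach $\varphi_\infty$ through

$$\partial_t\varphi=V-W(\nabla\varphi)+\log\det\nabla^2\varphi,\qquad\varphi(0,x)=\tfrac12|x|^2.\tag{2}$$

**Lemma 3.2 (Existence).** *Equation (2) has a solution with $\beta^{-1}\mathrm{Id}\preceq\nabla^2\varphi\preceq\beta\,\mathrm{Id}$. Its derivatives $\nabla\varphi$ and $\nabla^2\varphi$ are continuous for $t\ge0$ and of class $C^{1,2}$ for $t>0$.*

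**Path-space lifting.** Fix a horizon $H$ and a point $x$. Let $X_0=x$ and

$$dX_s=-\nabla W(Y_s)\,ds+\sqrt2\,B_s^{1/2}dw_s,\tag{3}$$

where

$$Y_s=\nabla\varphi(H-s,X_s),\quad A_s=\nabla^2\varphi(H-s,X_s),\quad B_s=A_s^{-1},\quad P_s=\begin{pmatrix}0&B_s\\A_s&0\end{pmatrix}.$$

**Lemma 3.3 (Structure of the lifted system).**

*(a) There are adapted matrices $N_1,\dots,N_d$, continuous on $[0,H)$, such that*

$$dY=-\nabla V(X)\,ds+\sqrt2A^{1/2}dw,\qquad dP=\sum_kN_k\,dw^k+\big(F-\tfrac12\Gamma P\big)ds.$$

*Here $\Gamma=\sum_kN_k^2$ and $F=\begin{pmatrix}0&F_B\\F_A&0\end{pmatrix}$, with*

$$F_A=A\nabla^2W(Y)A-\nabla^2V(X),\qquad F_B=B\nabla^2V(X)B-\nabla^2W(Y).$$

*(b) $|T(x)|\le C\rho(x)$ and $|\nabla\varphi(t,x)-T(x)|\le Ce^{-t}\rho(x)$.*

*(c) $|\nabla^2\varphi(t,x)-\nabla^2\varphi(t,x')|\le C|x-x'|$.*

*(d) $\sum_kN_kN_k^\top\preceq C\,\mathrm{Id}$ and $\sum_kN_k^\top N_k\preceq C\,\mathrm{Id}$.*

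Appendices A and B prove the two lemmas. The system is closed because $\Gamma$ is the rate of the quadratic variation of $P$ itself.

## 4 Multiscale Picard iteration on path space

**One window.** We cut time into windows of length $\tau\le1$, chosen in Proposition 5.3. Let $u_i(x)$ be the value of $U_0$, where $U=(Y,P)$ and $H=i\tau$. The map $u_0$ is explicit. By Lemma 3.3, every $u_i$ is $C$-Lipschitz and satisfies $|u_i|\le C\rho$.

Fix $i\ge1$ and $x$. On $[0,\tau]$ the lifted system reads

$$\begin{aligned}X_t&=x+\int_0^tv(U)\,ds+\int_0^t\sigma(U)\,dw,&U_t&=M_t+D_t,\\D_t&=\int_0^tf(X,U)\,ds-\tfrac12(0,Q_t),&M_t&=\mathbb E_t[u_{i-1}(X_\tau)-D_\tau].\end{aligned}\tag{4}$$

Here $v=-\nabla W(Y)$, $\sigma=\sqrt2B^{1/2}$, $f=(-\nabla V(X),F)$ and $Q_t=\int_0^t\Gamma P\,ds$.

For an arbitrary matrix $P$, we obtain $A$ and $B$ by projecting its two off-diagonal blocks onto the symmetric matrices with spectrum in $[\beta^{-1},\beta]$. By (A1) and (A2), $v$, $\sigma$ and $f$ are then globally $C$-Lipschitz.

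A *state* is an adapted process $S=(X,U,M)$, and $S^*$ is the true state. We write $L$ for the matrix component of $M$, and $S_I=S_t-S_s$ for the increment over $I=[s,t]$. Errors are measured in the norm

$$\|S\|_{\mathcal V}=\|S_0\|+\sup_{\pi}\Big(\sum_{I\in\pi}\|S_I\|^2\Big)^{1/2},$$

where $\pi$ ranges over deterministic partitions of $[0,\tau]$. This norm dominates $\sup_t\|S_t\|$. A martingale satisfies $\|M\|_{\mathcal V}\le2\|M_\tau\|$.

By Lemma 3.3(d), the drift of $P^*$ has operator norm at most $C$. We can therefore fix $1\le\Lambda\le C$ such that, for every $I=[s,t]$ and $\Delta\in\{P^*_I,L^*_I\}$,

$$|P_s^*|_{\rm op},\ |\Delta|_{\rm op}\le\Lambda,\qquad\mathbb E_s[\Delta\Delta^\top],\ \mathbb E_s[\Delta^\top\Delta]\preceq\Lambda^2|I|\,\mathrm{Id}.\tag{5}$$

**The multiscale path.** Let $\mathcal D_j$ be the dyadic partition of $[0,\tau]$ with mesh $\tau2^{-j}$. Let $\lfloor t\rfloor_j$ be its last grid point not after $t$. Given iterates $S^k$ for $k<n$, with $S^k=0$ for $k\le0$, define for $t<\tau$

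$$\tilde S_t=S_0^{n-1}+\sum_{j=1}^{n-1}\Big(S^{n-j}_{\lfloor t\rfloor_j}-S^{n-j}_{\lfloor t\rfloor_{j-1}}\Big).\tag{6}$$

This process is adapted and piecewise constant. It evaluates iterate $n-j$ at only $2^j$ times.

**The quadratic term.** For a state $S$ and $I=[s,t]$, let

$$c_I(S)=\Pi_{\Lambda^2|I|}\Big(\mathbb E_s\big[(\Pi_\Lambda L_I)^2\big]\Big).$$

By (5), both truncations are inactive at $S^*$, so $c_I(S^*)=\mathbb E_s\int_I\Gamma$.

Now let $I\in\mathcal D_{j-1}$ have left endpoint $s$ and halves $I',I''$ of length $\ell=\tau2^{-j}$. Put

$$c'=c_{I'}(S),\quad c''=c_{I''}(S),\quad\bar c=\mathbb E_sc'',\quad a=\Pi_\Lambda P_s,\quad b=\Pi_\Lambda P_{I'},$$

and define a function of time by

$$g_I=\ell^{-1}\Big[c'a\,\mathbf 1_{I'}+c''(a+b)\,\mathbf 1_{I''}-\tfrac12(c'+\bar c)\,a\,\mathbf 1_I\Big].$$

The contributions of the different scales are

$$G_0(S)_t=\frac t\tau\,c_{[0,\tau]}(S)\,\Pi_\Lambda P_0,\qquad G_j(S)_t=\int_0^t\sum_{I\in\mathcal D_{j-1}}g_I\quad(j\ge1).$$

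Each $G_j(S)$ is adapted, and $G_j(0)=0$.

**Proposed algorithm.** A *sampler* is a procedure that reads finitely many values of $w$ and uses independent randomness of its own. It has *accuracy* $\delta$ if its $L^2$ error is at most $\delta\rho(x)$. A sampler for a map $u_i$ takes a point $z$ as input and draws its own path; accuracy $\delta$ then means error at most $\delta\rho(z)$ for every $z$.

> **Algorithm 1 (one window).** Input: $x$ and samplers for $u_{i-1}$. Set $S^k=0$ for $k\le0$. For $n=1,2,\dots$, define $S^n=(X^n,U^n,M^n)$ as follows.
>
> 1. Form $\tilde S=(\tilde X,\tilde U,\tilde M)$ by (6).
> 2. $X^n_t=x+\int_0^tv(\tilde U)\,ds+\int_0^t\sigma(\tilde U)\,dw$.
> 3. $D^n_t=\int_0^tf(\tilde X,\tilde U)\,ds-\frac12\big(0,\ G_0(S^{n-1})_t+\sum_{j=1}^{n-1}G_j(S^{n-j})_t\big)$.
> 4. Let $\hat X$ be a sample of $X^n_\tau$ with accuracy $\sqrt\tau\,2^{-n/4}$. Let $\Theta^n$ be a fresh sample of $u_{i-1}$ at $\hat X$ with accuracy $2^{-n/4}$.
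> 5. $M^n_t=\mathbb E_t[\Theta^n-D^n_\tau]$ and $U^n=M^n+D^n$.
>
> Output: a sample of $U^n_0$.

**Remark 4.1.** The expectation in line 5 also averages the internal randomness of $\Theta^n$, so $S^n$ is a functional of $w$ alone. The iterates are never stored. Section 6 samples their values on demand.

## 5 Convergence analysis

An iterate need not satisfy the second-moment bounds in (5), so its square is hard to control directly. However, the quadratic part of the error is bounded in nuclear norm. Truncation in operator norm turns this into a Lipschitz bound.

**Lemma 5.1 (Truncated squares).** *For every state $S$ and interval $I$,*

$$\|c_I(S)-c_I(S^*)\|\le3\Lambda\sqrt{|I|}\;\|S_I-S^*_I\|.$$

It follows that the influence of scale $j$ decays geometrically.

**Lemma 5.2 (Influence of one scale).** *We have $Q=\sum_{j\ge0}G_j(S^*)$ in the norm $\|\cdot\|_{\mathcal V}$. For every state $S$,*

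$$\|G_j(S)-G_j(S^*)\|_{\mathcal V}\le C\sqrt{\tau2^{-j}}\;\|S-S^*\|_{\mathcal V}.$$

This decay compensates for using older iterates at finer scales.

**Proposition 5.3 (Linear convergence).** *There are $C_0\le C$ and $\tau\ge1/C$ such that, for all $n\ge0$ and with $\Theta^0=0$,*

$$\|S^n-S^*\|_{\mathcal V}\le e_n,\qquad\|\Theta^n-U^*_\tau\|\le e_n,\qquad e_n:=C_02^{-n/4}\rho(x).$$

We need logarithmically many windows. The next result shows that each window multiplies the cost by a constant and leaves its exponent unchanged.

**Proposition 5.4 (One window).** *There are $p\ge4$ and $K\ge1$, with $p,\log K\le C$, such that the following holds for every $\mathfrak b\ge1$. Suppose $u_{i-1}$ can be sampled to every accuracy $\delta\in(0,1]$ in $\mathfrak b\,\delta^{-p}$ steps. Then $u_i$ can be sampled to every such accuracy in $K\mathfrak b\,\delta^{-p}$ steps.*

Chaining the windows gives the main result.

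**Theorem 5.5 (Brenier map).** *Under Assumption 3.1, there are $c\le\mathrm{poly}(\kappa,\gamma)$ and a randomized algorithm with the following property. Given any $x\in\mathbb R^d$ and $\delta\in(0,\frac12]$, it takes at most $\delta^{-c}$ steps and returns $\hat T(x)$ with*

$$\mathbb E|\hat T(x)-T(x)|^2\le\delta^2(d+|x|^2).$$

The number of queries does not depend on $d$. Taking $\delta=\varepsilon/\rho(x)$ gives absolute error $\varepsilon$ in time $\mathrm{poly}(d,|x|,1/\varepsilon)$.

**Corollary 5.6 (Wasserstein distance).** *Under Assumption 3.1, $\mathcal W_2(\nu,\mu)$ can be estimated with root-mean-square error $\varepsilon\le\frac12$ in time $(d/\varepsilon)^{\mathrm{poly}(\kappa,\gamma)}$.*

The proofs are in Appendices C–F.

## 6 Implementation

**Conditional expectations.** Consider a variable determined by $w$ on $[0,t]$. We say it has *cost* $\mathfrak c\ge1$ if it can be sampled to every accuracy $\delta\in(0,1]$ in $\mathfrak c\,\delta^{-4}$ steps, reading $w$ only on $[0,t]$. Multilevel Monte Carlo computes a conditional expectation for a constant factor in cost.

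**Lemma 6.1 (Multilevel sampling).** *Let $R,\mathfrak c\ge1$ and $n\le\infty$. Let $\Xi$ be a functional of $w$, and set $\Theta^0=0$ and $\Theta^\infty=\Xi$. For finite $k\le n$, suppose that the sampler $\Theta^k$ takes at most $\mathfrak c2^k$ steps and that $\|\Theta^k-\Xi\|\le R2^{-k/4}\rho(x)$. Then $\mathbb E_t\Theta^n$ has cost $O(R^4\mathfrak c)$.*

*In particular, if $\Xi$ has cost $\mathfrak c$ and $\|\Xi\|\le C\rho(x)$, then $\mathbb E_t\Xi$ has cost $C\mathfrak c$.*

**Inexact oracles.** Theorem 5.5 remains true if a query at $z$ is answered with root-mean-square error $\eta\rho(z)$, for some $\eta=\delta^{O(c)}$ (Appendix F). Differences of gradients with spacing $h$ give the Hessian with error at most $\gamma\sqrt d\,h$. Gradient queries alone therefore suffice for polynomial time.

Inexact oracles also cover the Gaussian-smoothed transport of Goldfeld & Greenewald (2020).

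**Corollary 6.2 (Smoothed transport).** *Let $\nu_0,\mu_0$ have 1-strongly convex, $\kappa_0$-smooth potentials minimized at $0$, accessed by gradient queries. Fix $s\in(0,1]$ and let $\mathcal N_s=\mathcal N(0,s\,\mathrm{Id})$. Then $\mathcal W_2(\nu_0*\mathcal N_s,\mu_0*\mathcal N_s)$ can be estimated with root-mean-square error $\varepsilon\le\frac12$ in time $\mathrm{poly}(\kappa_0)\,(d/\varepsilon)^{\mathrm{poly}(1/s)}$.*

## 7 Conclusion

For fixed $\kappa$ and $\gamma$, optimal transport between log-concave measures takes time polynomial in the dimension and the inverse accuracy. Carrying the Jacobian as a backward process removes the factor $d$ from each round. The decay of influence across time scales removes the factor due to time discretization.

The result has two limitations. The exponent grows with $\kappa$ and $\gamma$, and we make no claim of practical efficiency. Also, the proof for unsmoothed measures uses (A2). We do not decide whether (A1) alone allows polynomial time.

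## A Proof of Lemma 3.2

**Step 1: a convex control problem.** Let $\mathcal S$ be the convex set of symmetric matrices with spectrum in $[\beta^{-1/2},\beta^{1/2}]$. Let $W^*$ be the convex conjugate of $W$. Define

$$\varphi(t,x)=\inf\ \mathbb E\Big[\int_0^t\big(V(X_s)+W^*(\alpha_s)-2\log\det\varsigma_s-d\big)ds+\tfrac12|X_t|^2\Big],$$

where $dX=-\alpha\,ds+\sqrt2\,\varsigma\,dw$ and $X_0=x$. The infimum runs over progressively measurable, square-integrable controls with $\varsigma_s\in\mathcal S$.

The function $\varphi$ is locally bounded. It satisfies the dynamic programming principle and is a viscosity solution of

$$\partial_t\varphi=V-W(\nabla\varphi)+\mathcal H(\nabla^2\varphi),\qquad\mathcal H(A)=\min_{\varsigma\in\mathcal S}\big[\mathrm{tr}(\varsigma^2A)-2\log\det\varsigma-d\big]$$

(Pham, 2009, Chapters 3–4). The operator $\mathcal H$ is concave and uniformly elliptic. It equals $\log\det A$ when $A$ has spectrum in $[\beta^{-1},\beta]$.

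**Step 2: Hessian bounds.** Write $\delta_h^2=\varphi(t,x+h)+\varphi(t,x-h)-2\varphi(t,x)$, and recall that $\kappa^{-1}\mathrm{Id}\preceq\nabla^2W^*\preceq\mathrm{Id}$.

Given a control from $x$, use $\alpha_s\pm\beta e^{-\beta s}h$ and the same $\varsigma$ from $x\pm h$. The paths become $X_s\pm e^{-\beta s}h$. Hence

$$\delta_h^2\le\Big(\int_0^t2\kappa e^{-2\beta s}ds+e^{-2\beta t}\Big)|h|^2\le\beta|h|^2.$$

Conversely, given controls from $x\pm h$, use their average from $x$. Let $m_s$ be the expected half-difference of the two paths, so $m_0=h$. By strong convexity, convexity of $-\log\det$ and Jensen's inequality, the second difference of the three costs is at least

$$\int_0^t\big(|m_s|^2+\kappa^{-1}|\dot m_s|^2\big)ds+|m_t|^2\ge\beta^{-1}\big(|h|^2-|m_t|^2\big)+|m_t|^2\ge\beta^{-1}|h|^2.$$

Thus $\delta_h^2\ge\beta^{-1}|h|^2$.

**Step 3: regularity.** Apply dynamic programming between times $t$ and $t+r$. The control $(0,\mathrm{Id})$ and Step 2 give $\varphi(t+r,x)-\varphi(t,x)\le O(r)$, locally uniformly. The tangent plane of $\varphi(t,\cdot)$ and the inequality $W^*(\alpha)-\langle y,\alpha\rangle\ge-W(y)$ give the matching lower bound.

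So $\varphi$ is locally Lipschitz in $t$. By interpolation with Step 2, $\nabla\varphi$ is locally Hölder in $(t,x)$.

Extend $\varphi$ to $t<0$ by $\frac12|x|^2+t(V-W)(x)$. The extension is a viscosity solution of $\partial_t\varphi-\mathcal H(\nabla^2\varphi)=\psi$, where

$$\psi=V-W(\nabla\varphi)\ \ (t\ge0),\qquad\psi=V-W-\mathcal H\big(\mathrm{Id}+t\nabla^2(V-W)\big)\ \ (t\le0).$$

At $t=0$ this follows by restricting a test function to $t\le0$. The two formulas agree at $t=0$, so $\psi$ is locally Hölder.

For a concave, uniformly elliptic operator and a locally Hölder right side, continuous viscosity solutions have locally Hölder $\partial_t\varphi$ and $\nabla^2\varphi$ (the Evans–Krylov theorem; see Wang, 1992). By Step 2, $\varphi$ therefore solves (2) classically. Since $V,W\in C^{2,1}$, two applications of the interior Schauder estimate to difference quotients show that $\nabla\varphi$ and $\nabla^2\varphi$ are $C^{1,2}$ for $t>0$. ∎

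## B Proof of Lemma 3.3

The coefficients of (3) have linear growth and are locally Lipschitz for $s<H$. So (3) has a unique square-integrable solution, which extends continuously to $s=H$.

**(a) The equations.** Let $\psi(s,x)=\varphi(H-s,x)$ and $\mathcal L=\partial_s+\mathrm{tr}(B\nabla^2)-\nabla W(\nabla\psi)\cdot\nabla$. Differentiating (2) once and twice gives

$$\mathcal L\psi_i=-V_i,\qquad\mathcal L\psi_{ij}=\mathrm{tr}(B\,\partial_iA\,B\,\partial_jA)+(F_A)_{ij}.$$

The first identity is the equation for $Y$.

Let $Z_k=\sqrt2\sum_l(B^{1/2})_{lk}\,\partial_lA$. By symmetry of $\nabla^3\psi$, the trace term equals $\frac12\sum_k(Z_kBZ_k)_{ij}$. Itô's formula, with summation over $k$, yields

$$\begin{aligned}dA&=Z_k\,dw^k+\big(\tfrac12Z_kBZ_k+F_A\big)ds,\\dB&=-BZ_kB\,dw^k+\big(\tfrac12BZ_kBZ_kB+F_B\big)ds.\end{aligned}\tag{7}$$

This is the stated equation for $P$, with $N_k=\begin{pmatrix}0&-BZ_kB\\Z_k&0\end{pmatrix}$.

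**A coupling inequality.** The equations for $X$ and $Y$ also hold with $\varphi_\infty$ in place of $\varphi(H-s,\cdot)$. Take two systems of either kind, driven by the same $w$, and let $g(s)=\mathbb E\langle X_s-X_s',Y_s-Y_s'\rangle$.

Put $E=A^{1/2}-A'^{1/2}$. The covariation term in $\dot g$ is

$$-2\,\mathrm{tr}(EB'^{1/2}EB^{1/2})\le-2\beta^{-1}|E|^2.$$

Also $|A-A'|\le2\sqrt\beta\,|E|$. With (A1), this gives

$$\dot g\le-\mathbb E\Big[|X-X'|^2+|Y-Y'|^2+\tfrac1{2\kappa}|A-A'|^2\Big].\tag{8}$$

**(b) Convergence.** The identity $\mathbb E_\nu\langle z,\nabla V(z)\rangle=d$, together with (A1) and (A3), gives $\mathbb E_\nu|z|^2\le Cd$. The same holds for $\mu$. Since $T$ is $\beta$-Lipschitz, $|T(0)|\le C\sqrt d$ and $|T|\le C\rho$.

Let $(X',Y')$ be the system of $\varphi_\infty$ started at $x'$. The function $k(s)=\mathbb E\langle X'_s,Y'_s\rangle$ satisfies

$$\dot k=2d-\mathbb E\langle X',\nabla V(X')\rangle-\mathbb E\langle Y',\nabla W(Y')\rangle\le-k+Cd.$$

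Since $\langle z,T(z)\rangle\ge\beta^{-1}|z|^2-|T(0)||z|$, we get $\mathbb E(|X'_s|^2+|Y'_s|^2)\le C\rho(x')^2$ for all $s$.

Let $e=\nabla\varphi(H,x)-T(x)$, which we may assume nonzero. Choose $r=e^{-H}\rho(x)$ and $x'=x+re/|e|$. Couple $(X',Y')$ with the system of $\varphi$ started at $x$. Then $g(0)\le-r|e|+\beta r^2$.

At the horizon, $Y_H=X_H$. Therefore

$$g(H)\ge-\tfrac14\mathbb E|X'_H-Y'_H|^2\ge-C\rho(x)^2.$$

By (8), $\dot g\le2g$, so $g(0)\ge e^{-2H}g(H)\ge-Cr^2$. Comparing the two bounds on $g(0)$ gives $|e|\le Cr$.

**(c) Lipschitz Jacobian.** Couple two systems of $\varphi$, started at $x$ and $x'$. Now $g(H)\ge0$ and $g(0)\le\beta|x-x'|^2$. Write $\mathcal E=|X-X'|^2+|Y-Y'|^2+|A-A'|^2$. Then (8) gives

$$\mathbb E\int_0^H\mathcal E\,ds\le C|x-x'|^2.$$

Consider

$$\Phi=\mathrm{tr}(AB')+\mathrm{tr}(A'B)-2d=|B'^{1/2}(A-A')B^{1/2}|^2.$$

It is bounded, it is at least $\kappa^{-1}|A-A'|^2$, and $\Phi_H=0$.

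By (7), the terms in the drift of $\mathrm{tr}(AB')$ that contain $Z$ or $Z'$ add up to

$$\tfrac12\sum_k\big|A^{1/2}(BZ_k-B'Z_k')B'^{1/2}\big|^2\ge0.$$

The same holds for $\mathrm{tr}(A'B)$, with the two systems exchanged. Because $\mathrm{tr}(F_AB+AF_B)=0$, the remaining drift of $\Phi$ equals

$$\mathrm{tr}\big((F_A-F_A')(B'-B)\big)+\mathrm{tr}\big((A-A')(F_B'-F_B)\big).$$

By (A1) and (A2), this is at least $-C\mathcal E$. Localization now gives $\Phi_0\le C\,\mathbb E\int_0^H\mathcal E\,ds\le C|x-x'|^2$.

**(d) Quadratic variation.** For a unit vector $z$, symmetry of $\nabla^3\psi$ and (c) give

$$\sum_k|Z_kz|^2=2|(\partial_zA)B^{1/2}|^2\le C.$$

Both blocks of $N_k$ are symmetric and $|B|_{\rm op}\le\beta$, so (d) follows. ∎

## C Proofs of Lemmas 5.1 and 5.2

For random matrices $\Delta$ and $E$, testing against a fixed matrix and applying Cauchy–Schwarz gives

$$\begin{aligned}|\mathbb E_s[\Delta E]|^2&\le|\mathbb E_s[\Delta\Delta^\top]|_{\rm op}\,\mathbb E_s|E|^2,\\|\mathbb E_s[E\Delta]|^2&\le|\mathbb E_s[\Delta^\top\Delta]|_{\rm op}\,\mathbb E_s|E|^2.\end{aligned}\tag{9}$$

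### C.1 Proof of Lemma 5.1

Let $\Delta=L_I^*$, $E=\Pi_\Lambda L_I-\Delta$, $r=\Lambda^2|I|$ and $\eta^2=\mathbb E_s|E|^2$. Since $\Pi_\Lambda$ is nonexpansive and fixes $\Delta$, we have $|E|\le|S_I-S_I^*|$.

With $c^*=c_I(S^*)$, expand

$$\mathbb E_s[(\Delta+E)^2]=c^*+R_1+R_2,\qquad R_1=\mathbb E_s[\Delta E+E\Delta],\quad R_2=\mathbb E_s[E^2].$$

By (5) and (9), $|R_1|\le2\sqrt r\,\eta$. The nuclear norm of $R_2$ is at most $\eta^2$.

Both $c=c_I(S)$ and $c^*$ have operator norm at most $r$. The variational inequality for the projection $\Pi_r$ gives

$$|c-c^*|^2\le\langle R_1+R_2,c-c^*\rangle\le2\sqrt r\,\eta\,|c-c^*|+2r\eta^2.$$

Hence $|c-c^*|\le3\sqrt r\,\eta$. Taking $L^2$ norms proves the lemma. ∎

### C.2 Proof of Lemma 5.2

**Step 1: telescoping.** At $S^*$, we have $c'+\bar c=c_I$, and $a+b$ is the value of $P^*$ at the midpoint of $I$. So on each $I=[s,t]\in\mathcal D_J$, the time derivative of $\sum_{j\le J}G_j(S^*)$ is

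$$|I|^{-1}\,\mathbb E_s\Big[\int_I\Gamma\Big]P_s^*.$$

The processes $\Gamma$ and $P^*$ are bounded and continuous on $[0,\tau)$. This derivative therefore converges to $\Gamma P^*$ in $L^2(dt\otimes\mathbb P)$, which implies convergence in $\|\cdot\|_{\mathcal V}$.

**Step 2: one interval.** Let $e=S-S^*$. For $j=0$, the claim follows from Lemma 5.1 and the operator-norm bounds on the two factors.

For $j\ge1$ and $I\in\mathcal D_{j-1}$, put

$$\omega_I^2=\|e_{I'}\|^2+\|e_{I''}\|^2+\ell\|e_s\|^2,\qquad\text{so that}\quad\sum_I\omega_I^2\le2\|e\|_{\mathcal V}^2.$$

The ingredients of $g_I$ obey the following bounds. The first row uses Lemma 5.1.

| Ingredient | Operator norm | $L^2$ distance from its value at $S^*$ |
|---|---|---|
| $c',c'',\bar c$ | $\Lambda^2\ell$ | $3\Lambda\sqrt\ell\,\omega_I$ |
| $a$ | $\Lambda$ | $\omega_I/\sqrt\ell$ |
| $b$ | $\Lambda$ | $\omega_I$ |

Let a star denote the value at $S^*$. At every time in $I$, these bounds give

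$$\|g_I-g_I^*\|\le C\omega_I/\sqrt\ell.\tag{10}$$

In particular, $\xi_I=\int_I(g_I-g_I^*)$ satisfies $\|\xi_I\|\le C\sqrt\ell\,\omega_I$.

Its conditional mean is smaller. Indeed, $\int_Ig_I=(c''-\bar c)a+c''b$, and the first term has conditional mean zero. Hence

$$\mathbb E_s\xi_I=\mathbb E_s\big[(c''-c''^*)\,b^*\big]+\mathbb E_s\big[c''(b-b^*)\big].$$

Apply (9) and (5) to the first term, and $|c''|_{\rm op}\le\Lambda^2\ell$ to the second. We obtain $\|\mathbb E_s\xi_I\|\le C\ell\,\omega_I$.

**Step 3: summation.** Let $J\subset[0,\tau]$ be any interval. The variables $\xi_I-\mathbb E_s\xi_I$ are martingale differences, and there are at most $1/\ell$ of them. Thus

$$\Big\|\sum_{I\subset J}\xi_I\Big\|^2\le2\sum_{I\subset J}\|\xi_I\|^2+\frac2\ell\sum_{I\subset J}\|\mathbb E_s\xi_I\|^2\le C\ell\sum_{I\subset J}\omega_I^2.$$

At most two intervals $I$ overlap $J$ only partly. By (10), each contributes a term of squared norm at most $C|I\cap J|\,\omega_I^2$. Therefore

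$$\big\|\big(G_j(S)-G_j(S^*)\big)_J\big\|^2\le C\sum_I|I\cap J|\,\omega_I^2.$$

Summing over the intervals $J$ of any partition gives the bound $C\ell\|e\|_{\mathcal V}^2$. ∎

## D Proof of Proposition 5.3

In this proof, $C$ does not depend on $\tau$ or $C_0$. We use the elementary bound

$$\Big\|\int_0^\cdot\alpha\,ds+\int_0^\cdot\zeta\,dw\Big\|_{\mathcal V}\le\sqrt\tau\,\|\alpha\|_{L^2(dt\otimes\mathbb P)}+\|\zeta\|_{L^2(dt\otimes\mathbb P)}.\tag{11}$$

By Lemma 3.3, $\|X_t^*-x\|\le C\sqrt\tau\rho(x)$ and $\|S^*\|_{\mathcal V}\le C\rho(x)$. Take $\tau$ small enough that $\|\rho(X_\tau^*)\|\le2\rho(x)$. Take $C_0\ge100$ with $\|S^*\|_{\mathcal V}\le C_0\rho(x)$.

Then $\|S^k-S^*\|_{\mathcal V}\le e_k$ for all integers $k\le0$. Assume this bound for all $k<n$. The sampler required in line 4 then exists, since Appendix E.2 builds it from these earlier iterates.

**Step 1: the multiscale path.** In $L^2(dt\otimes\mathbb P)$,

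$$S_t^*=S_0^*+\sum_{j\ge1}\big(S^*_{\lfloor t\rfloor_j}-S^*_{\lfloor t\rfloor_{j-1}}\big).$$

The sum in (6) can be extended to all $j\ge1$, because the added terms vanish. On each $I\in\mathcal D_{j-1}$, the $j$th term is zero on $I'$. On $I''$ it equals the increment over $I'$. Consequently,

$$\|\tilde S-S^*\|_{L^2(dt\otimes\mathbb P)}\le\sqrt\tau\,e_{n-1}+\sum_{j\ge1}\sqrt{\tau2^{-j}}\,e_{n-j}\le8\sqrt\tau\,e_n.$$

**Step 2: the forward processes.** By Lemma 5.2, the error of the quadratic term in line 3 is at most $C$ times the same series. Since $v,\sigma,f$ are Lipschitz, (11) gives

$$\|X^n-X^*\|_{\mathcal V}+\|D^n-D^*\|_{\mathcal V}\le C\sqrt\tau\,e_n.$$

**Step 3: the terminal value.** We have $\|\hat X-X^*_\tau\|\le C\sqrt\tau\,e_n$. Condition on $\hat X$, and use that $u_{i-1}$ and $\rho$ are Lipschitz. This gives

$$\|\Theta^n-U_\tau^*\|\le2^{-n/4}\|\rho(\hat X)\|+C\|\hat X-X_\tau^*\|\le\big(\tfrac1{50}+C\sqrt\tau\big)e_n.$$

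**Step 4: the backward processes.** The difference $M^n-M^*$ is a martingale, so its $\mathcal V$-norm is at most twice the norm of its terminal value. Adding the three components of the state,

$$\|S^n-S^*\|_{\mathcal V}\le\big(\tfrac4{50}+C\sqrt\tau\big)e_n.$$

Choosing $\tau$ with $C\sqrt\tau\le\frac12$ closes the induction. ∎

## E The cost of sampling

### E.1 Proof of Lemma 6.1

Let $k_0$ be the least integer with $4R2^{-k_0/4}\le\delta$. For $1\le k\le\min(k_0,n)$, average $\lceil16\cdot2^{3(k_0-k)/4}\rceil$ copies of $\Theta^k-\Theta^{k-1}$. Each copy uses fresh internal randomness and an independent continuation of $w$ after time $t$. Return the sum of these averages.

The bias is zero if $k_0\ge n$. Otherwise its norm is at most $2R2^{-k_0/4}\rho(x)\le\delta\rho(x)/2$.

The expected conditional variance is at most

$$\rho(x)^2\sum_{k\le k_0}\frac{9R^22^{-k/2}}{16\cdot2^{3(k_0-k)/4}}\le\frac{\delta^2\rho(x)^2}4.$$

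The number of steps is

$$O\Big(\mathfrak c\sum_{k\le k_0}2^k2^{3(k_0-k)/4}\Big)=O(\mathfrak c2^{k_0})=O(\mathfrak cR^4\delta^{-4}).$$

For the last assertion, let $\Theta^k$ sample $\Xi$ with accuracy $2^{-k/4}$. ∎

### E.2 Proof of Proposition 5.4

The values of $\tau$ and $C_0$ are now fixed and absorbed in $C$. No constant $C$ below depends on $p$.

Let $\mathfrak c_n$ be a nondecreasing bound on the cost of $S_t^k$ for all $k\le n$ and all $t$, with $\mathfrak c_0=1$. By Proposition 5.3, all values of the iterates have norm at most $C\rho(x)$.

**Step 1: ingredients.** The map $L\mapsto(\Pi_\Lambda L)^2$ is $2\Lambda$-Lipschitz, and its values have norm at most $C\sqrt d$. By Lemma 6.1, the variables $c',c'',\bar c,a,b$ computed from $S^k$ all have cost $C\mathfrak c_k$.

We truncate their samples to the operator-norm bounds of Appendix C.2, which does not increase the errors. Their products then also have cost $C\mathfrak c_k$.

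**Step 2: the forward processes.** The variables $X_t^n$ and $D_t^n$ are computed from ingredients in groups $j=1,\dots,n$. Group $j$ contains $O(2^j)$ values of $S^{n-j}$ and products from Step 1. All of them are determined by $w$ on $[0,t]$.

Replacing the ingredients by samples changes the result in $L^2$ by at most $C$ times the sum of their errors. For $G_j$, this holds because the products enter with coefficients in $[-1,1]$. For the integrals, it follows from (11). Here the sampled integrands remain adapted, because a sampler for $S^k_s$ reads $w$ only up to time $s$.

Sample each ingredient of group $j$ with accuracy $\delta4^{-j}/C$. The integrands are piecewise constant, so the result is assembled exactly in $O(n2^n)$ further steps. Thus $X_t^n$ and $D_t^n$ have cost

$$\mathfrak c_n'=C\sum_{j=1}^n2^{9j}\mathfrak c_{n-j}.$$

**Step 3: the backward processes.** Put $q=2^{p/4-1}$. For $k\le n$, the sampler $\Theta^k$ takes at most

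$$\tau^{-2}2^k\mathfrak c_k'+\mathfrak b\,2^{kp/4}\le2^k\big(\tau^{-2}\mathfrak c_n'+\mathfrak b\,q^n\big)$$

steps. By Proposition 5.3, Lemma 6.1 applies to $\Theta^0,\dots,\Theta^n$ with $\Xi=U_\tau^*$ and $R=C_0$. Its last assertion applies to $D_\tau^n$. We may therefore take

$$\mathfrak c_n=C_1\Big(\sum_{j=1}^n2^{9j}\mathfrak c_{n-j}+\mathfrak b\,q^n\Big),$$

where $1\le C_1\le C$ does not depend on $p$.

Choose $p$ so that $q=2^{11}C_1$. Then $\sum_{j\ge1}(2^9/q)^j\le1/(2C_1)$, and induction gives $\mathfrak c_n\le2C_1\mathfrak b\,q^n$.

**Step 4: the output.** Let $n$ be the least integer with $C_02^{-n/4}\le\delta/2$, and sample $U_0^n$ with accuracy $\delta/2$. Since $U_0^*=u_i(x)$, the total error is at most $\delta\rho(x)$. The number of steps is at most

$$16\,\mathfrak c_n\delta^{-4}\le32C_1\mathfrak b\,(3C_0/\delta)^{p-4}\delta^{-4}\le K\mathfrak b\,\delta^{-p},\qquad K=32C_1(3C_0)^p.$$

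Finally, $p=O(\log C)$ and $\log K=O(\log^2C)$. ∎

## F Proofs of Theorem 5.5 and its corollaries

**Proof of Theorem 5.5.** By Lemma 3.3(b), some integer $m\le C\log(1/\delta)$ satisfies

$$|\nabla\varphi(m\tau,x)-T(x)|\le\tfrac\delta2\,\rho(x).$$

The map $u_0$ is evaluated exactly in $O(1)$ steps. By $m$ applications of Proposition 5.4, $u_m$ can be sampled with accuracy $\delta/2$ in

$$N=O\big(K^m(2/\delta)^p\big)\le\delta^{-c}$$

steps, with $c\le\mathrm{poly}(\kappa,\gamma)$. Return the vector component of the sample. ∎

**Inexact oracles.** Oracle answers enter only through the integrands $v$ and $f$ in Step 2 of Appendix E.2. There they are multiplied by matrices of bounded operator norm. Conditional errors $\eta\rho(z)$ therefore add at most $C\eta\rho(x)$ to the error of that sampler.

Reserve half of its error budget for this term, which changes only the constants. A sampler called with accuracy $\delta'$ is charged at least $\delta'^{-4}$ steps in the bound $N$. Hence every requested accuracy is at least $N^{-1/4}$, and $\eta=N^{-1/4}/C$ suffices.

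**Proof of Corollary 5.6.** For independent $x_1,\dots,x_n\sim\nu$, let

$$Z=\Big(\frac1n\sum_k|T(x_k)-x_k|^2\Big)^{1/2}.$$

Then $\mathbb EZ^2=\mathcal W_2^2$, and $Z$ is a $(1+\beta)/\sqrt n$-Lipschitz function of the sample. The measure $\nu^{\otimes n}$ is 1-strongly log-concave, so its Poincaré constant is at most 1. Hence

$$\mathbb E(Z-\mathcal W_2)^2=2\mathcal W_2(\mathcal W_2-\mathbb EZ)\le2\,\mathrm{Var}\,Z\le2(1+\beta)^2/n.$$

Langevin Monte Carlo produces samples within $\mathcal W_2$-distance $\eta$ of $\nu$ in time $\mathrm{poly}(d,\kappa,1/\eta)$ (Durmus & Moulines, 2019). Using these samples, and $\hat T$ in place of $T$, changes $Z$ in $L^2$ by at most $C(\eta+\delta\sqrt d)$. Take $n=\lceil C/\varepsilon^2\rceil$, $\eta=\varepsilon/C$ and $\delta=\varepsilon/(C\sqrt d)$. ∎

**Proof of Corollary 6.2.** Let $V_s$ be the potential of $\nu_0*\mathcal N_s$. For $z\sim\nu_0$ and independent $\xi\sim\mathcal N_s$, let $\mathbb E^y$ be the expectation given $z+\xi=y$. Put $\bar z=z-\mathbb E^yz$. Then

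$$\nabla V_s=\frac{y-\mathbb E^yz}s,\qquad\nabla^2V_s=\frac{\mathrm{Id}}s-\frac{\mathbb E^y[\bar z\bar z^\top]}{s^2},\qquad\partial_e\nabla^2V_s=-\frac{\mathbb E^y[\langle e,\bar z\rangle\bar z\bar z^\top]}{s^3}.$$

The conditional law is $(1+1/s)$-strongly log-concave, so its Poincaré constant is at most $\theta=s/(1+s)$. For a unit vector $e$ and a symmetric matrix $E$ with $|E|=1$, we get

$$\mathrm{Var}\langle e,\bar z\rangle\le\theta,\qquad\mathrm{Var}(\bar z^\top E\bar z)\le4\theta^2.$$

It follows that

$$(1+s)^{-1}\mathrm{Id}\preceq\nabla^2V_s\preceq s^{-1}\mathrm{Id},\qquad|\partial_e\nabla^2V_s|\le2\theta^{3/2}s^{-3}.$$

At $y=0$ the conditional mode is $0$, so $|\nabla V_s(0)|\le\sqrt{\theta d}/s$. The same bounds hold for $\mu_0$.

Rescale both smoothed measures by $(1+s)^{-1/2}$, which multiplies $\mathcal W_2$ by the same factor. They then satisfy Assumption 3.1 with $\kappa=1+1/s$ and $\gamma=2s^{-3/2}$.

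An oracle query asks for the mean and covariance of the conditional law, whose condition number is at most $\kappa_0$. Langevin Monte Carlo estimates them to the required accuracy in time $\mathrm{poly}(d,\kappa_0,1/s,1/\eta)$. The claim follows from Corollary 5.6 with inexact oracles. ∎

**Additional reference.** Peng, S. and Wu, Z. Fully coupled forward-backward stochastic differential equations and applications to optimal control. *SIAM J. Control Optim.*, 1999.
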